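# Learning Plackett–Luce Mixtures with Short Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How many items must each respondent rank for every mixture of $k$ Plackett–Luce models to be learnable? For the data formats studied so far, the answer is known to be at least linear in $k$. We show that it is $\Theta(\sqrt k)$ when the learner chooses subsets of a large ground set $[n]$ and sees only the top $m$ items of each. Lists of length at most $2\sqrt k+\log_2k$ identify every mixture, and lists of length at most $\sqrt{2k/5}$ do not. Once $m$ reaches the first of these lengths, and for fixed $k$ and bounded weights, estimating the mixture to Wasserstein error $\epsilon$ with failure probability $\delta\le1/n$ takes $\Theta\big((\frac{n}{m\epsilon^4}+\frac1{\epsilon^{4k-2}})\ln\frac1\delta\big)$ rounds. Neither result assumes separation, genericity or a lower bound on the mixing proportions.

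## 1 Introduction

Learning one Plackett–Luce (PL) model from comparisons is well understood, and pairs of items suffice for it. Populations of customers, voters or annotators usually contain several types, however, and are modelled by a mixture of $k$ PL models. Short answers from anonymous respondents may then fail to determine the model, however many are collected. Oh and Shah (2014) asked under what conditions such a mixture can be learned, and from how many samples.

The known worst-case answers point towards long rankings. Zhao, Piech and Xia (2016) showed that complete rankings of $2k-1$ items are insufficient. Zhao and Xia (2019) showed that top-$l_1$ lists of the ground set, combined with rankings of subsets of size at most $l_2$, are insufficient whenever $l_1+l_2<2k$. In these formats some respondents must rank at least $k$ items. Both papers prove identifiability of all mixtures only for $k=2$.

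We study the question in the feedback model that Saha and Gopalan (2019) used for regret minimisation under a single PL model. It separates the number of items *shown* from the number *ranked*: the learner picks a subset and observes its top $m$ items in order. Their key idea is to break each list, using independence of irrelevant alternatives, into events whose laws involve only a chosen part of the subset. A matching divergence calculation shows that the resulting $m$-fold gain is the best possible. We carry this idea over to mixtures by breaking a list into the winners of *nested subsets*.

Our contributions are as follows.

**(1).** We determine, up to a constant factor, the shortest feedback that identifies all $k$-component mixtures. For $k\ge10$ and $n$ at least of order $k^2\log k$, it lies between $\sqrt{2k/5}$ and $2\sqrt k+\log_2k$. For example, top-$25$ lists identify any population of $100$ types, whereas complete rankings need at least $200$ items. To our knowledge this is the first guarantee for all mixtures with feedback length sublinear in $k$ (Sec. 3).

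**(2).** For fixed $k$, we determine the sample complexity of estimating the mixture. We prove a lower bound for all adaptive learners and give an algorithm that matches it in $n$, $m$, $\epsilon$ and $\delta$ when $\delta\le1/n$. For larger $\delta$ the bounds differ by at most a factor $O(\ln n)$ (Sec. 4).

Related work and complete proofs are in the Supplementary.

## 2 Preliminaries and Problem Statement

**Notation.** We write $\theta(S)=\sum_{i\in S}\theta_i$ and $\theta_S=(\theta_i)_{i\in S}$. Throughout, $k\ge2$ is the number of components, and

$$m_k=\lceil2\sqrt k\,\rceil+\lfloor\log_2k\rfloor-1,\qquad s_k=4k^2(\lfloor\log_2k\rfloor+2).$$

**Definition (PL mixture).** A PL model is a vector $\theta\in(0,\infty)^n$, normalised by $\theta_n=1$. A $k$-mixture is a probability measure $\mu$ on such vectors with at most $k$ atoms. We denote the set of $k$-mixtures by $\mathcal M_k$. For $b>1$, $\mathcal M_k(b)$ consists of those supported in $[1/b,b]^n$.

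### 2.1 Feedback model

In each round the learner plays a nonempty set $S\subseteq[n]$. A fresh, unobserved $\theta\sim\mu$ is drawn, and the learner receives a list $\sigma$ of $\ell=\min(m,|S|)$ distinct items of $S$ with probability

$$p_\theta(\sigma\mid S)=\prod_{t=1}^{\ell}\frac{\theta_{\sigma_t}}{\theta(S\setminus\{\sigma_1,\dots,\sigma_{t-1}\})}.$$

We put $p_\mu(\sigma\mid S)=\int p_\theta(\sigma\mid S)\,d\mu(\theta)$.

### 2.2 Learning objectives

**(1). Identification.** Top-$m$ feedback *identifies* $\mathcal M_k$ if any two distinct $\mu,\nu\in\mathcal M_k$ satisfy $p_\mu(\cdot\mid S)\ne p_\nu(\cdot\mid S)$ for some $S$.

**(2). Estimation.** Let $W$ be the 1-Wasserstein distance with ground metric $\|\cdot\|_\infty$. An *$(\epsilon,\delta)$-learner* plays $T$ adaptively chosen sets and outputs $\hat\mu$, such that $\Pr(W(\hat\mu,\mu)\le\epsilon)\ge1-\delta$ for every $\mu\in\mathcal M_k(b)$.

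## 3 Identifying the Mixture

We first show that very short lists cannot work, and then give a sufficient length of the same order.

### 3.1 Lower bound on the feedback length

**Theorem 1 (Feedback length: lower bound).** *Let $m\ge2$, $n\ge3$, $b>1$ and $k\ge\frac52m^2$. There are distinct $\mu,\nu\in\mathcal M_k(b)$ whose top-$m$ feedback has the same law on every $S\subseteq[n]$.*

Since a top-$2$ list contains the winner, identification therefore requires $m>\sqrt{2k/5}$ for all $k\ge10$.

**Proof sketch.** Give two items weights $x,y$ and all others weight $1$. By partial fractions, the feedback on all subsets imposes only $O(m)$ linear conditions on each row, column and antidiagonal of the $(x,y)$-plane. A product of three finite differences satisfies all of them and has $O(m^2)$ atoms. (Complete proof in Appendix C.1.) $\square$

### 3.2 An order-optimal feedback length

The upper bound rests on three ideas.

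**(1). Breaking a list into nested winners.** If $S_1\supset\dots\supset S_d$ and $|S_1\setminus S_d|<m$, one top-$m$ list of $S_1$ reveals the winner of every $S_t$. All these winners come from the same respondent.

**(2). Using unranked items.** Adding the same items to every $S_t$ changes the winning probabilities without requiring a longer list. Sufficiently many such additions determine the effect of a continuously adjustable background weight $z$.

**(3). Isolating one pole.** Moving $M$ further items between the levels of the chain lets us multiply the mixing measure by polynomials of degree $M$. We choose them so that a single component produces the extreme pole in $z$.

**Theorem 2 (Feedback length: upper bound).** *If $n\ge s_k$, then top-$m_k$ feedback identifies $\mathcal M_k$. Subsets of size at most $s_k$ suffice.*

**Proof sketch.** Suppose that a nonzero signed measure with at most $2k$ atoms is invisible to the feedback. Idea (2) reduces to the case in which many items have the same weight in every atom, and the measure is nonzero on some $d\le\log_2(2k)$ other items. Group the atoms by the total weight of those items, in decreasing order.

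Deleting the first $j$ groups costs degree $j$. Deleting all but one atom of the next group costs its size minus one. The survivor gives a pole that nothing can cancel, so that group must contain at least $M+2-j$ atoms. Summing over $j$ gives about $M^2/2$ atoms, which is too many once $M\approx2\sqrt k$. If there are few groups, we isolate one and use induction. (Complete proof in Appendices C.2–C.3.) $\square$

The argument also covers limits in which atoms collide, which makes it quantitative. Let

$$D_U(\mu,\nu)=\max_{S\subseteq U,\ \sigma}|p_\mu(\sigma\mid S)-p_\nu(\sigma\mid S)|,$$

where $\sigma$ ranges over top-$m_k$ lists.

**Theorem 3 (Stability).** *There is $C=C(k,b)$ such that, for all $U\ni n$ with $|U|=s_k$ and all $\mu,\nu\in\mathcal M_k(b)$,*

$$|\mathbf E_\mu f-\mathbf E_\nu f|\le C\,D_U(\mu,\nu)$$

*whenever $f$ is a monomial in $\theta_U$ of degree at most $2k-1$, or the probability of a complete ranking of $U$.*

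**Remark 1.** Varying the subset size is essential, as an extension of the construction of Zhao, Piech and Xia (2016) shows. Suppose only $q$ sizes are played and $qm\le2k-2$. For $\theta=(x,1,\dots,1)$, each list probability is a linear combination of $1$ and the functions $1/(x+j)$, with $j$ in a fixed set $J$ of at most $qm$ nonnegative integers. The signed masses $(-1)^i\binom{2k-1}{i}\prod_{j\in J}(1+i+j)$ at $x=1+i$, for $0\le i<2k$, annihilate all these functions. Thus a single subset size requires $m\ge2k-1$.

## 4 Estimating the Mixture

We now fix $k$ and $b$ and count rounds.

### 4.1 Lower bound on the sample complexity

**Theorem 4 (Sample complexity: lower bound).** *Let $n\ge2$, $m\ge1$, $\delta\le1/4$ and $6k\epsilon\le\min(1/4,1-1/b)$. Every $(\epsilon,\delta)$-learner with top-$m$ feedback, whatever subsets it plays, has*

$$T\ge c_k\Big(\frac n{m\epsilon^4}+\frac1{\epsilon^{4k-2}}\Big)\ln\frac1\delta ,$$

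*where $c_k>0$ depends only on $k$.*

**Proof sketch.** Start from equal weights, and for each item consider the alternative that splits its weight into $1\pm3\epsilon$. Summed over all these alternatives, the KL divergence of one round is $O(m\epsilon^4)$, regardless of the subset size. A change of measure gives the first term. The second comes from two laws for one item's weight that share $2k-2$ moments. (Complete proof in Appendix D.1.) $\square$

### 4.2 An order-optimal algorithm

**Main idea: a max-min choice of anchor items.** The weights $\theta_1,\dots,\theta_n$ lie in the space $L^2(\mu)$, which has dimension at most $k$. The algorithm builds a set $B$ of at most $k$ anchors by repeatedly adding the item whose best linear fit from the current anchors is worst. This needs only second moments, and rank-breaking lets one list serve $\Omega(m)$ items at once. High moments are then estimated for the anchors alone. The pseudocode is in Appendix D.2.

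**Theorem 5 (Sample complexity: upper bound).** *Let $n\ge s_k$, $m_k\le m\le n$, $\epsilon\le1$ and $\delta\le1/4$. Algorithm 1 is an $(\epsilon,\delta)$-learner that plays sets of size at most $\max(m,s_k)$, outputs a member of $\mathcal M_k(b)$, and uses*

$$T\le C_{k,b}\Big(\frac n{m\epsilon^4}\ln\frac n\delta+\frac1{\epsilon^{4k-2}}\ln\frac1\delta\Big)$$

*rounds.*

**Proof sketch.** By Theorem 3, estimating moments to accuracy $\eta$ costs $O(\eta^{-2})$ lists. Accuracy of order $\epsilon^2$ selects the anchors and fits the other items to them. Accuracy of order $\epsilon^{2k-1}$ recovers the law of the anchors. (Complete proof in Appendix D.3.) $\square$

**Remark 2.** For a single PL model, Saha and Gopalan (2019) found that longer lists change the learning rate by a factor $m$. For mixtures there are two regimes. Below order $\sqrt k$, consistent estimation is impossible. From $m_k$ onwards the dependence on $\epsilon$ is already optimal, and longer lists only divide the $n$-dependent term by $m$.

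## 5 Conclusion and Future Work

Lists of length $\Theta(\sqrt k)$ are necessary and sufficient for learning arbitrary $k$-component PL mixtures from chosen subsets of a large ground set. Three questions remain. Our two bounds on the length differ asymptotically by a factor $\sqrt{10}$. We use order $k^2\log k$ items, while only $2k$ are known to be necessary. Finally, the constants in Theorems 3 and 5 come from a compactness argument, and we give no bound on their growth in $k$ or on the running time.

---

# Supplementary

## A Related Works

The closest work is that of Zhao and Xia (2019), described in Sec. 1. Their linear lower bound does not cover short lists taken from large subsets of varying size. Ammar et al. (2014) gave an earlier, logarithmic lower bound on the size of fully ranked subsets. Mao and Wu (2022) showed that logarithmic size is also sufficient when the components are deterministic permutations.

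Other positive results restrict the mixture. Chierichetti et al. (2018), Tang (2020) and Zhang et al. (2022) treat two components, and Tang lists larger mixtures as open. Oh and Shah (2014) assume rank and incoherence conditions. Zhao, Piech and Xia (2016) prove generic identifiability, which gives no uniform guarantee near the exceptional set. Li et al. (2026) pad short rankings with unranked items and study identifiability under a distinct-scores hypothesis.

The exponents in Sec. 4 are those found for Gaussian location mixtures by Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al. (2023). We take from this literature the moment-matching lower bound, Lemma 11, and the plan of reducing dimension before estimating high moments.

Several other tools are borrowed:

- Rank-breaking is developed by Azari Soufiani et al. (2014) and Khetan and Oh (2016). Its use with chosen subsets, and the $n/m$ accounting, follow Saha and Gopalan (2019).
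- The polynomial in Appendix C.1 is a switching component from discrete tomography (Hajdu and Tijdeman, 2001).
- Lemma 7 is a form of a known fact about products of linear forms (see Berget, 2010).
- The least-monomial argument is standard in identity testing (Forbes and Shpilka, 2013).
- Describing colliding atoms by a finite algebra is standard in apolarity (Iarrobino and Kanev, 1999).
- The anchor rule is a noisy form of column pivoting (Businger and Golub, 1965).

## B Properties of the PL Model

We use the classical exponential race. A PL ranking sorts independent times $X_i\sim\mathrm{Exp}(\theta_i)$ in increasing order. In particular, its restriction to any subset is a PL ranking of that subset.

A *chain* consists of sets $S_1\supset\dots\supset S_d$ and items $i_t\in S_t\setminus S_{t+1}$, where $S_{d+1}=\emptyset$. Its *depth* is $|S_1\setminus S_d|+1$, and its *probability* is $\prod_{t=1}^d\theta_{i_t}/\theta(S_t)$.

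**Lemma 6 (Nested rank-breaking).** *The probability of a chain of depth at most $m$ is the sum of $p_\theta(\sigma\mid S_1)$ over a set of top-$m$ lists that does not depend on $\theta$.*

*Proof.* Consider the event that $i_t$ comes first in $S_t$ for every $t$. Given that $i_1$ wins $S_1$, the residual times in $S_2$ are independent exponentials with the original rates. By induction the event has the stated probability. Every top-$m$ list of $S_1$ contains a member of $S_d$, so it reveals the winner of each $S_t$ and determines the event. $\square$

## C Supplementary for Sec. 3

### C.1 Proof of Theorem 1

Write

$$F(X,Y)=(1-X)^{m-1}(1-Y)^{m-1}(X-Y)^{2m-1}=\sum_{i,j}f_{ij}X^iY^j .$$

The support of $F$ lies in the union of $2m$ successive antidiagonal translates of an $m\times m$ grid. It therefore has at most $m^2+(2m-1)^2\le5m^2$ points.

Let $x_i=1+i\xi$, with $\xi>0$ small enough that all values used are at most $b$. Put $\pi(x)=\prod_{l=1}^{m-2}(x+l)$. Let $\lambda$ be the signed measure with mass $f_{ij}\pi(x_i)\pi(x_j)$ at $(x_i,x_j,1,\dots,1)$. Since $f_{ji}=-f_{ij}$, its positive and negative parts have equal mass and at most $5m^2/2$ atoms each. Normalise them to obtain $\mu\neq\nu$. It remains to show that $\lambda$ annihilates every list probability.

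For fixed $j$, the polynomial $\sum_if_{ij}X^i$ is divisible by $(1-X)^{m-1}$. So each row of $(f_{ij})$ annihilates polynomials of degree at most $m-2$. Each homogeneous part of $F$ is divisible by $(X-Y)^{2m-1}$. So each antidiagonal annihilates polynomials of degree at most $2m-2$.

For $0\le l\le m-2$, the function $x\pi(x)/(x+l)$ is a polynomial of degree $m-2$. Hence, writing $x=\theta_1$ and $y=\theta_2$, the measure $\lambda$ annihilates

$$\frac{x}{x+l}\,g(y)\qquad\text{and}\qquad\frac{xy^a}{x+l}\,g(x+y)\tag{1}$$

for every function $g$, every $a\in\{0,1\}$ and every $0\le l\le m-2$. It also annihilates their mirror images under $x\leftrightarrow y$.

Fix $S$ and $\sigma$. There are three cases.

**Case 1: $\{1,2\}\not\subseteq S$.** Then $p_\theta(\sigma\mid S)$ depends on at most one of $x,y$. This is covered by (1) with $l=0$.

**Case 2: $\{1,2\}\subseteq S$, and neither item appears before the last position of $\sigma$.** Then $p_\theta(\sigma\mid S)$ is $1$, $x$ or $y$ times a function of $x+y$. This is again covered by $l=0$.

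**Case 3: $\{1,2\}\subseteq S$, and one of them appears before the last position.** By symmetry, suppose item $1$ is the first of the two to appear, at position $p+1$. Put $z=|S|-2$. Up to a constant factor, the probability is

$$\frac{xy^a}{\prod_{i=0}^{p}(x+y+z-i)\prod_{j=p}^{q}(y+z-j)}$$

for some $a\in\{0,1\}$ and $p\le q\le m-2$. Expanding both reciprocal products in partial fractions gives a linear combination of the terms

$$\frac{xy^a}{(x+y+z-i)(y+z-j)}=\frac{xy^a}{x+j-i}\Big(\frac1{y+z-j}-\frac1{x+y+z-i}\Big).$$

Since $0\le j-i\le m-2$, both parts have the form (1). $\square$

### C.2 Two algebraic lemmas

**Lemma 7.** *Let $(v_j)$ be a finite family in a real vector space $V$, such that deleting fewer than $q$ members always leaves a spanning family. A polynomial $P$ on $V$ of degree at most $q$ that vanishes at all subset sums of the family is zero.*

*Proof.* Use induction on $q$. For $q=0$, $P$ is constant and vanishes at the empty sum. For $q\ge1$, the polynomial $P(w+v_j)-P(w)$ has degree at most $q-1$ and vanishes at all subset sums of the other members. By induction it is zero. So $P$ is periodic, hence constant, along every $v_j$. These vectors span $V$, so $P=P(0)=0$. $\square$

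All algebras below are real, commutative and unital. In a finite-dimensional algebra we identify an element with the operator of multiplication by it. We call it *positive* if all its eigenvalues are positive reals. Commuting operators with real eigenvalues are simultaneously triangularisable, so sums, products and inverses of positive elements are positive. Positivity also passes to subalgebras and nonzero quotients. The basic example is the algebra of functions on a finite set of atoms.

**Lemma 8 (Staircase lemma).** *Let $\mathcal B$ be a finite-dimensional algebra generated by positive elements $y_1,\dots,y_d$, with every $y_t-y_{t+1}$ positive. Let $M\ge0$, and let $0\le e_0<\dots<e_M$ be reals. Suppose a nonzero linear functional $\Gamma$ on $\mathcal B$ satisfies*

$$\Gamma\Big(\prod_{t=1}^d(z+y_t+e_{l_t})^{-1}\Big)=0\quad\text{for all }z>0\text{ and }M\ge l_1\ge\dots\ge l_d\ge0.\tag{2}$$

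*Then $\dim\mathcal B\ge\binom{M+3}2$.*

*Proof.* Use induction on $d$. For $d=0$ we have $\mathcal B=\mathbb R$ and (2) says $\Gamma(1)=0$, so the statement is vacuous.

Let $d\ge1$. After dividing by the largest ideal in $\ker\Gamma$, we may assume that $\Gamma$ vanishes on no nonzero ideal. Let $X$ act on $\mathcal B$ as $y_1$, and take the invariant factor decomposition of $\mathbb R[X]$-modules

$$\mathcal B\cong\bigoplus_{j\ge1}\mathbb R[X]/(p_j),\qquad p_{j+1}\mid p_j,$$

with each $p_j$ monic and $p_j=1$ for large $j$. Put $h_j=\deg p_j$ and $L=M+2$. Let $r$ be the number of indices with $p_j=p_1$.

We will use the following fact about partial fractions. For fixed $z$, an index set $I$, and a polynomial $P$ with $\deg P<|I|$,

$$\frac{P(X)}{\prod_{l\in I}(z+X+e_l)}\in\operatorname{span}\Big\{\frac1{z+X+e_l}:l\in I\Big\}.\tag{3}$$

**Claim A: $h_{j+1}\ge L-j$ for every $j\ge r$.**

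Suppose instead that $h_{j+1}+j-1\le M$. The ideal $\mathcal I=p_{j+1}(y_1)\mathcal B$ is nonzero, because $h_{j+1}<h_1$. As an $\mathbb R[X]$-module it is generated by $j$ elements.

Let $u$ be the largest eigenvalue of $y_1$ on $\mathcal I$, and put $\omega=y_1-u$. Split $\mathcal I=\mathcal J\oplus\mathcal J'$, where $\mathcal J\ne0$ is the generalised $u$-eigenspace and $\mathcal J'$ is the sum of the others. Both are ideals. The element $\omega$ is nilpotent on $\mathcal J$ and invertible on $\mathcal J'$. Write $p_{j+1}(y_1)=f+f'$ accordingly, so that $\mathcal J=\mathcal Bf$.

The space $\mathcal J/\omega\mathcal J$ is nonzero, has dimension at most $j$, and is generated from $f$ by $y_2,\dots,y_d$. Start with the line through $f$ and close it under $y_2$, then under $y_3$, and so on. Let $g_t$ be the gain in dimension at the step for $y_t$. Powers of $y_t$ up to $g_t$ suffice at that step, because each further power raises the dimension until the space is invariant. Thus $g_2+\dots+g_d\le j-1$. Since $\omega$ is nilpotent on $\mathcal J$, the elements

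$$\omega^qy^\beta f,\qquad q\ge0,\quad y^\beta=y_2^{\beta_2}\cdots y_d^{\beta_d},\quad0\le\beta_t\le g_t,\tag{4}$$

span $\mathcal J$.

Put $g_1=h_{j+1}$ and $g=g_1+\dots+g_d\le M$. Let $I_t$ be the set of integers from $g_{t+1}+\dots+g_d$ to $g_t+\dots+g_d$. Any choice of $l_t\in I_t$ is nonincreasing in $t$. So (2) and (3) give, for each $\beta$ in (4),

$$\Gamma\Big(y^\beta(f+f')\prod_{t=1}^d\prod_{l\in I_t}(z+y_t+e_l)^{-1}\Big)=0.\tag{5}$$

This holds for all $z>0$, and hence as an identity of rational functions.

Regard the double product as an operator on $\mathcal I$, and write it as $(z+y_1+e_g)^{-1}H(z)$. Put $z_0=-u-e_g$. Each factor $z_0+y_t+e_l$ belonging to $H$ has only negative eigenvalues on $\mathcal I$. Indeed, either $t=1$ and $e_l<e_g$, or $t\ge2$, $e_l\le e_g$ and all eigenvalues of $y_t$ on $\mathcal I$ are below $u$. Therefore $H(z)=\sum_{i\ge0}H_i(z-z_0)^i$ near $z_0$, with $H_0$ invertible.

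The term of (5) containing $f'$ is regular at $z_0$. On $\mathcal J$ we have the finite expansion

$$(z+y_1+e_g)^{-1}=\sum_{i\ge0}(-\omega)^i(z-z_0)^{-i-1}.$$

Multiply (5) by $(z_0-z)^q$ and take the residue at $z_0$. The result is

$$\Gamma(K\omega^qy^\beta f)=0,\qquad K=\sum_{i\ge0}H_i(-\omega)^i .$$

On $\mathcal J$, the operator $K$ is $H_0$ plus a commuting nilpotent, so it is invertible. By (4), $\Gamma$ vanishes on the nonzero ideal $\mathcal J$. This contradiction proves Claim A.

**Claim B: if $h_1<L$, then $r\ge\binom{L-h_1+2}2$.**

Let $u$ be a root of $p_1/p_{r+1}$, and put $P=p_1/(X-u)$. Then $P(y_1)$ has rank one on each of the first $r$ summands and kills the others. So the algebra $\mathcal B'=\mathcal B/\operatorname{Ann}(P(y_1))$ has dimension $r$. In it $y_1=u$, so it is generated by $y_2,\dots,y_d$. The functional $\Gamma'(a)=\Gamma(P(y_1)a)$ is well defined and nonzero on $\mathcal B'$.

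Put $M'=M-h_1+1\ge0$. Apply (3) to $P$ with $I=\{M',\dots,M\}$, and use $(y_1-u)P(y_1)=0$. From (2) we obtain

$$\prod_{l\in I}(z+u+e_l)^{-1}\cdot\Gamma'\Big(\prod_{t=2}^d(z+y_t+e_{l_t})^{-1}\Big)=0\qquad(M'\ge l_2\ge\dots\ge l_d\ge0).$$

The scalar factor is nonzero. The induction hypothesis gives $r\ge\binom{M'+3}2$, which is Claim B.

**Counting.** We have $\binom{M+3}2=\sum_{j\ge0}(L-j)_+$. By Claim A,

$$\dim\mathcal B-\binom{M+3}2\ge\sum_{j=0}^{r-1}\big(h_1-(L-j)_+\big).$$

If $h_1\ge L$, every term is nonnegative. Otherwise put $a=L-h_1\ge1$. The terms with $j\le a$ sum to $-a(a+1)/2$. Every later term is at least $1$, and by Claim B there are at least $\binom{a+2}2-(a+1)=a(a+1)/2$ of them. So the sum is nonnegative. $\square$

### C.3 Proof of Theorem 2

Fix $U\ni n$ with $|U|=s_k$, and put $R=2k$. Let $\mathcal F$ be the algebra of functions of $\theta_U$ generated by the $\theta_i$ and the $1/\theta(S)$ for $\emptyset\ne S\subseteq U$.

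Call a linear functional on $\mathcal F$ *sparse* if it vanishes on an ideal $I$ with two properties:

- $I$ has codimension at most $R$.
- For each $i\in U$, $I$ contains $P_i(\theta_i)$ for some nonzero polynomial $P_i$ with only positive real roots.

Integration against a signed measure with at most $R$ atoms is sparse: take $I$ to be the functions vanishing at the atoms.

**Proposition 9.** *A sparse functional $\Lambda$ that annihilates the probability of every chain in $U$ of depth at most $m_k$ is zero.*

*Proof.* Suppose $\Lambda\ne0$, and work in $\mathcal A=\mathcal F/I$. The elements $\theta_i$ are positive. They generate $\mathcal A$, because the inverse of a unit in a finite-dimensional algebra is a polynomial in that unit. Put

$$d_0=\lfloor\log_2R\rfloor,\qquad M=\lceil2\sqrt k\,\rceil-2,\qquad N=d_0R+M.$$

Then $d_0+M=m_k$ and $NR\le(d_0+1)R^2=s_k$.

**Step 1: a continuous background weight.** Start with $C=U$. While deleting fewer than $N$ items from $C$ can lower the dimension of $\operatorname{span}\{\theta_j:j\in C\}\subseteq\mathcal A$, delete them. After at most $R$ such deletions $C$ is still nonempty, so its span is nonzero. Hence the process stops after fewer than $R$ deletions. It leaves a set $C$ with $|C|\ge N$ whose span survives the deletion of any $N-1$ items.

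Fix $c\in C$ and put $v_i=\theta_i/\theta_c$ for $i\in U$. These elements are positive, and they generate $\mathcal A$ since $\theta_i=v_i/v_n$. The space $V=\operatorname{span}\{v_j:j\in C\}$ contains $1$.

Choose nested sets $E_0\subset\dots\subset E_M\subset C$ with $|E_l|=l$, and put $e_l=v(E_l)$. A *pattern* consists of distinct items $i_1,\dots,i_d\in U\setminus E_M$, with $1\le d\le d_0$, and integers $M\ge l_1\ge\dots\ge l_d\ge0$. For a pattern, define

$$y_t=v_{i_t}+\dots+v_{i_d},\qquad G(w)=\prod_{t=1}^dv_{i_t}(w+y_t+e_{l_t})^{-1}.$$

Let $C'=C\setminus(E_M\cup\{i_1,\dots,i_d\})$. For $J\subseteq C'$, the element $G(v(J))$ is the probability of the chain with sets $S_t=J\cup E_{l_t}\cup\{i_t,\dots,i_d\}$. Its depth is $d+l_1-l_d\le m_k$, so $\Lambda(G(v(J)))=0$.

By the adjugate formula, $\Lambda(G(w))\prod_t\det(w+y_t+e_{l_t})$ is a polynomial in $w\in V$ of degree at most $d_0(R-1)$. The family $(v_j)_{j\in C'}$ spans $V$ after the deletion of fewer than $N-M-d_0=d_0(R-1)$ members. Lemma 7 therefore gives

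$$\Lambda(G(w))=0\quad\text{for every pattern and every positive }w\in V.\tag{6}$$

**Step 2: making the weights in $C$ scalar.** Let $\mathcal N\ne0$ be the space of all functionals on $\mathcal A$ that satisfy (6). Fix $\Gamma\in\mathcal N$ and $j\in C$. The positive elements form an open subset of $V$, and the directional derivatives of $G$ satisfy $\partial_{v_j}G=v_j\,\partial_1G$. So, for positive $w\in V$ and $z\ge0$,

$$\frac{d}{dz}\Gamma\big(v_jG(w+z)\big)=\Gamma\big(\partial_{v_j}G(w+z)\big)=0.$$

Since $G(w+z)\to0$ as $z\to\infty$, it follows that $\Gamma(v_jG(w))=0$.

Thus $\mathcal N$ is invariant under the commuting operators $\Gamma\mapsto\Gamma(v_j\,\cdot)$, $j\in C$. Their eigenvalues are positive reals, so they have a common eigenvector $\Lambda'\in\mathcal N\setminus\{0\}$, with eigenvalues $a_j>0$. This functional descends to

$$\mathcal A'=\mathcal A/(v_j-a_j:j\in C).$$

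In $\mathcal A'$ the elements $e_l$ are reals with $0=e_0<\dots<e_M$. Applying (6) to $\Lambda'$ with $d=1$, $i_1\in C\setminus E_M$, $l_1=0$ and $w=1$ shows that $\Lambda'(1)=0$.

**Step 3: reducing to few items.** The monomials in $(v_i)_{i\notin C}$ span $\mathcal A'$. Let $v^\alpha$ be the least one, in graded lexicographic order, with $\Lambda'(v^\alpha)\ne0$. Then $\alpha\ne0$.

The divisors of $v^\alpha$ are linearly independent in $\mathcal A'$. To see this, take a nontrivial relation among them, and let $v^\beta$ be its largest monomial. Multiply the relation by $v^{\alpha-\beta}$ and apply $\Lambda'$. Exactly one term is nonzero, which is impossible.

Consequently the support $\{i_1,\dots,i_d\}$ of $\alpha$ satisfies $2^d\le R$, so $1\le d\le d_0$.

**Step 4: the contradiction.** Let $\mathcal B\subseteq\mathcal A'$ be generated by $v_{i_1},\dots,v_{i_d}$, or equivalently by $y_1,\dots,y_d$. The functional $\Gamma(a)=\Lambda'(v_{i_1}\cdots v_{i_d}\,a)$ is nonzero on $\mathcal B$, by the choice of $\alpha$. Equation (6) for $\Lambda'$, with $w=z$, is exactly (2). Lemma 8 now gives

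$$2k\ge\dim\mathcal B\ge\binom{M+3}2>\frac{(M+2)^2}2\ge2k,$$

a contradiction. $\square$

To prove Theorem 2, let $\mu\ne\nu$ belong to $\mathcal M_k$. Their at most $2k$ atoms can be told apart using at most $2k-1$ coordinates. Choose $U$ to contain these coordinates and $n$. Then $\mu-\nu$ defines a nonzero sparse functional on $\mathcal F$. By Proposition 9 and Lemma 6, it fails to annihilate some top-$m_k$ list probability on a subset of $U$. $\square$

### C.4 Proof of Theorem 3

Let $\lambda$ be a signed measure with at most $R=2k$ atoms in $[1/b,b]^{U\setminus\{n\}}$. Let $\|\lambda\|$ be the maximum of $|\lambda(\theta^\beta)|$ over monomials of degree less than $R$ in each variable.

Given $f\in\mathcal F$, interpolate it on the product grid formed by the coordinates of the atoms, using Newton's formula in each variable. The divided differences are bounded by derivatives of $f$ on the box, however close the nodes are. So the interpolant has coefficients bounded independently of $\lambda$, and

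$$|\lambda(f)|\le C_f\|\lambda\|.\tag{7}$$

It therefore suffices to prove $\|\lambda\|\le C\max_{S,\sigma}|\lambda(p_\theta(\sigma\mid S))|$, where the maximum is over top-$m_k$ lists on subsets of $U$.

Suppose this fails. Then there are such measures $\lambda_j$ with $\|\lambda_j\|=1$ for which the maximum tends to $0$. List the atoms of $\lambda_j$ as $\theta^{j,1},\dots,\theta^{j,R}$, with repetitions if needed. The space $\mathcal F$ has a countable basis. By (7) and a diagonal argument, we may assume that $\lambda_j(f)\to\Lambda(f)$ for every $f\in\mathcal F$, and that $\theta^{j,r}\to\theta^r$ for every $r$. The limit $\Lambda$ is nonzero and annihilates all the list probabilities.

We check that $\Lambda$ is sparse. It vanishes on the ideal $I=\{f:\Lambda(fg)=0\text{ for all }g\in\mathcal F\}$. Every $(R+1)\times(R+1)$ matrix $(\Lambda(f_ag_{a'}))_{a,a'}$ is a limit of matrices of rank at most $R$. So $I$ has codimension at most $R$. Also, $\lambda_j\big(g\prod_r(\theta_i-\theta_i^{j,r})\big)=0$ for all $g$. Expanding the product and passing to the limit gives $\prod_r(\theta_i-\theta_i^r)\in I$.

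This contradicts Proposition 9, by Lemma 6. Relabelling items shows that $C$ does not depend on $U$ or $n$. $\square$

## D Supplementary for Sec. 4

### D.1 Proof of Theorem 4

Let $N_S$ count the plays of $S$, and let $\mathrm{kl}$ be the binary KL divergence. The change-of-measure inequality of Garivier et al. (2019) states that, for any event $\mathcal E$ determined by the $T$ rounds and the learner's randomness,

$$\sum_S\mathbf E_\mu[N_S]\,\mathrm{KL}\big(p_\mu(\cdot\mid S),p_\nu(\cdot\mid S)\big)\ge\mathrm{kl}\big(\Pr\nolimits_\mu\mathcal E,\Pr\nolimits_\nu\mathcal E\big).\tag{8}$$

If $W(\mu,\nu)>2\epsilon$, take $\mathcal E=\{W(\hat\mu,\mu)\le\epsilon\}$. The right side is then at least $\mathrm{kl}(1-\delta,\delta)\ge\frac14\ln\frac1\delta$. Put $\xi=3\epsilon$. The hypothesis on $\epsilon$ places all the instances below in $\mathcal M_k(b)$.

**First term.** Let $\mu$ be the point mass at $(1,\dots,1)$. For $i<n$, let $\nu_i$ change the weight of item $i$ to $1\pm\xi$, each with probability $1/2$. Then $W(\mu,\nu_i)=\xi$. Sets not containing $i$ contribute nothing to (8).

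Fix $S\ni i$, and let $\ell=\min(m,|S|)$. In the exponential race, let $\tau$ be the $\ell$-th smallest time in $S\setminus\{i\}$, with $\tau=\infty$ if $\ell=|S|$. The feedback is a function of $\min(X_i,\tau)$ and the other times. Under both instances, the other times have the same law and are independent of $X_i$. Conditionally on them, the likelihood ratio of $\min(X_i,\tau)$ under $\nu_i$ against $\mu$ is

$$Z=\begin{cases}\cosh\xi t-\xi\sinh\xi t,&X_i=t<\tau,\\ \cosh\xi\tau,&X_i\ge\tau.\end{cases}$$

Since $\xi\le1/4$, we have $Z\ge1/2$. Moreover, $|Z-1|$ is at most $\xi^2(1+t)^2e^{t/4}$ in the first case and $\xi^2\tau^2e^{\tau/4}$ in the second. Bounding KL by $\chi^2$, the conditional divergence is at most

$$\mathbf E_\mu\Big[\frac{(Z-1)^2}Z\,\Big|\,\tau\Big]\le2\xi^4\Big(\int_0^\tau(1+t)^4e^{-t/2}dt+\tau^4e^{-\tau/2}\Big)\le C\xi^4(1-e^{-\tau}),$$

with $C$ absolute. By symmetry, $\mathbf E[1-e^{-\tau}]=\Pr_\mu(X_i<\tau)=\ell/|S|$. Data processing gives

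$$\mathrm{KL}\big(p_\mu(\cdot\mid S),p_{\nu_i}(\cdot\mid S)\big)\le C\xi^4m/|S|.$$

Summing (8) over $i<n$ yields $C\xi^4mT\ge\frac{n-1}4\ln\frac1\delta$.

**Second term.** Let all items except item $1$ have weight $1$. Give the value $\theta_1=1+j\xi$ mass $2^{2-2k}\binom{2k-1}j$, for $0\le j<2k$. Use the even $j$ for $\mu$ and the odd $j$ for $\nu$. These are $k$-mixtures with $W(\mu,\nu)\ge\xi$.

Let $f_\mu,f_\nu$ be the two densities of $X_1$. Their difference is a constant times a finite difference in $x$, of order $2k-1$ and step $\xi$, of $xe^{-xt}$ on $[1,5/4]$. Hence

$$|f_\mu(t)-f_\nu(t)|\le C_k\xi^{2k-1}(1+t)^{2k-1}e^{-t},\qquad f_\nu(t)\ge e^{-5t/4}.$$

The divergence of any round is therefore at most $\int(f_\mu-f_\nu)^2/f_\nu\le C_k'\xi^{4k-2}$. By (8), $C_k'\xi^{4k-2}T\ge\frac14\ln\frac1\delta$. Averaging the two bounds on $T$ proves the theorem. $\square$

### D.2 Subroutine and pseudocode

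From here on, constants depend only on $k$ and $b$.

**Lemma 10 (Subroutine Fit).** *Let $J_1,\dots,J_q$ be sets of at most $k+1$ items, and let $\eta,\delta\in(0,1)$. There is a procedure $\mathrm{Fit}(J_1,\dots,J_q;\eta,\delta)$ that uses $O\big((1+q/m)\eta^{-2}\ln(2q/\delta)\big)$ rounds and returns $\hat\mu_1,\dots,\hat\mu_q\in\mathcal M_k(b)$. With probability at least $1-\delta$, for every $a$, all moments of $\theta_{J_a}$ of degree at most $2k-1$ under $\hat\mu_a$ and $\mu$ differ by at most $\eta$.*

*Proof.* Extend each $J_a$ to a set $U_a\ni n$ of size $s_k$. We collect $N_0$ independent top-$m_k$ lists for every nonempty subset of every $U_a$, as follows.

If $m<s_k$, play each subset $N_0$ times and truncate the lists. This takes at most $2^{s_k}qN_0=O(qN_0/m)$ rounds.

If $m\ge s_k$, group the sets $U_a$ into batches of at most $\lfloor m/s_k\rfloor$, and play the union of each batch $N_0$ times. The union has at most $m$ items, so it is ranked completely. Restricting this ranking gives a correctly distributed list for every subset of every $U_a$ in the batch. This takes at most $(1+2s_kq/m)N_0$ rounds.

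Let $C$ be the constant of Theorem 3. By Hoeffding's inequality and a union bound, $N_0=O(\eta^{-2}\ln(2q/\delta))$ makes every empirical list frequency accurate to $\eta/(2C)$, with probability at least $1-\delta$. The union bound needs no independence between different subsets.

Let $\hat\mu_a\in\mathcal M_k(b)$ minimise the largest deviation from the frequencies on subsets of $U_a$. Then $D_{U_a}(\hat\mu_a,\mu)\le\eta/C$, and Theorem 3 applies. $\square$

The next lemma is the moment comparison of Wu and Yang (2020) and Doss et al. (2023). We include a short proof.

**Lemma 11.** *Let $\mu,\nu$ be probability measures on $[1/b,b]^q$, $q\le k$, with at most $k$ atoms each. If their moments of degree at most $2k-1$ differ by at most $\eta$, then $W(\mu,\nu)\le C_1\eta^{1/(2k-1)}$, for a constant $C_1\ge1$.*

*Proof.* By a union bound, a random unit direction preserves all distances between the at most $2k$ atoms up to a constant factor, with positive probability. Couplings of the projected measures then lift with a constant loss. So it suffices to treat measures on a bounded interval.

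Let $t_1<t_2<\cdots$ be the atoms, put $\Delta_j=t_{j+1}-t_j$, and let $F_j$ be the difference of the distribution functions at $t_j$. Then $W=\sum_j|F_j|\Delta_j$.

A divided difference of $\mathbf 1(t\le t_j)$ of order $i\ge1$ on consecutive atoms vanishes unless they straddle the $j$-th gap. By induction it is at most $(2/\Delta_j)^i$ in absolute value. Newton interpolation of this indicator gives $|F_j|\le C\eta\Delta_j^{-(2k-1)}$. Since also $|F_j|\le1$,

$$|F_j|\Delta_j\le|F_j|^{1/(2k-1)}\Delta_j\le(C\eta)^{1/(2k-1)}.$$

Summing over $j$ finishes the proof. $\square$

Write $\|f\|_\mu=(\mathbf E_\mu f^2)^{1/2}$.

**Algorithm 1 (MaxMin-Anchors).**

1. Set $B=\emptyset$, $A=3^k$ and $\gamma=\epsilon/(8\sqrt k)$.
2. For $t=0,1,\dots,k$:
   - Let $(\hat\mu_i)_{i\in[n]}=\mathrm{Fit}\big((B\cup\{i\})_{i\in[n]};\ \gamma^2/A^2,\ \delta/(2k+2)\big)$.
   - For each $i$, let $\hat\rho_i=\min_{\|c\|_1\le A-1}\|\theta_i-c\cdot\theta_B\|_{\hat\mu_i}$, with minimiser $c_i$.
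   - If $\max_i\hat\rho_i\le3\gamma$ or $t=k$, go to line 3. Otherwise add to $B$ an item maximising $\hat\rho_i$.
3. Let $\hat\nu=\mathrm{Fit}\big(B;\ (\epsilon/(2AC_1))^{2k-1},\ \delta/2\big)$.
4. Define $\Psi(\theta)_i$ as $c_i\cdot\theta_B$ clipped to $[1/b,b]$ for $i<n$, and $\Psi(\theta)_n=1$. Output the image $\hat\mu=\Psi\hat\nu$.

### D.3 Proof of Theorem 5

The bounds on rounds and subset sizes follow from Lemma 10 and its proof, using $m\le n$. Each call to Fit uses fresh rounds, so all calls succeed with probability at least $1-\delta$. Assume that they do.

If $\|c\|_1\le A-1$, the coefficients of $(\theta_i-c\cdot\theta_B)^2$ have total absolute value at most $A^2$. Its means under $\hat\mu_i$ and $\mu$ thus differ by at most $\gamma^2$, and so

$$\big|\,\|\theta_i-c\cdot\theta_B\|_{\hat\mu_i}-\|\theta_i-c\cdot\theta_B\|_\mu\big|\le\gamma.\tag{9}$$

**The anchors fit every item.** We claim that at the start of pass $t$, the $t$ anchors are linearly independent in $L^2(\mu)$, and the projection $\Pi\theta_i$ of each $\theta_i$ on their span has coefficients of $\ell_1$-norm at most $3^t-1$. This holds for $t=0$.

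Suppose it holds at pass $t$, and let $\rho_i=\|\theta_i-\Pi\theta_i\|_\mu$. The projection coefficients are feasible in line 2, so (9) gives $|\hat\rho_i-\rho_i|\le\gamma$. If an item $j$ is added, then $\rho_j>2\gamma$, which preserves independence. Also $\rho_i\le\rho_j+2\gamma\le2\rho_j$ for every $i$.

The new projection of $\theta_i$ is $\Pi\theta_i+a(\theta_j-\Pi\theta_j)$, where $|a|\le\rho_i/\rho_j\le2$ by Cauchy–Schwarz. Its coefficients have norm at most $3^t-1+2\cdot3^t=3^{t+1}-1$. This proves the claim.

Since $\dim L^2(\mu)\le k$, all $\rho_i$ vanish if pass $k$ is reached. So the loop always ends with $\max_i\hat\rho_i\le3\gamma$. By (9), $\|\theta_i-c_i\cdot\theta_B\|_\mu\le4\gamma$ for every $i$.

**The output is accurate.** Let $\mu$ have atoms $\theta^r$ with masses $\alpha_r$. The last bound implies $\sqrt{\alpha_r}\,|\theta^r_i-c_i\cdot\theta^r_B|\le4\gamma$ for all $i$ and $r$. Clipping only reduces these errors, so

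$$W(\mu,\Psi\mu)\le\sum_r\alpha_r\|\theta^r-\Psi(\theta^r)\|_\infty\le4\gamma\sum_r\sqrt{\alpha_r}\le4\gamma\sqrt k=\frac\epsilon2.$$

By Lemma 11, the laws of $\theta_B$ under $\mu$ and $\hat\nu$ are within Wasserstein distance $\epsilon/(2A)$. The map $\Psi$ depends only on $\theta_B$ and is $A$-Lipschitz. Hence $W(\Psi\mu,\Psi\hat\nu)\le\epsilon/2$, and $W(\mu,\hat\mu)\le\epsilon$. $\square$
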